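# The Price of Sample Reuse in Fitted Q-Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitted Q-iteration (FQI) runs all of its regressions on one offline dataset. Wang, Wu, Salakhutdinov and Kakade (2021) showed that, with $d$ linear features, it needs polynomially many samples under policy completeness and feature coverage. We determine the polynomial. For effective horizon $H$, coverage $\sigma$ and root mean squared error $\varepsilon$, the sample complexity of FQI is

$$\Theta\left(\frac{H^4}{\sigma\varepsilon^2}+\frac{\sqrt d\,H^3}{\sigma\varepsilon}\right),$$

with no logarithmic gap. The first term is necessary for every estimator. The second is caused by reusing samples, and neither ridge regularization nor early stopping removes it. With fewer than order $\sqrt d\,H^2/\sigma$ samples, FQI can diverge exponentially although completeness holds exactly. The upper bound follows from a general theorem that assumes only realizability and population stability. We also extend it, up to logarithms, to policy optimization.

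## 1 Introduction

Offline reinforcement learning (RL) estimates the value of a policy from transitions collected under a different distribution. The basic method is FQI, which repeatedly regresses Bellman targets on a fixed set of features. Its central difficulty is that the error of one round can be amplified by later rounds.

Wang et al. (2021b) expressed the error of FQI exactly through the powers of a random matrix $L$. They then showed that these powers are harmless if the features are complete and the sample is large. Write $H=1/(1-\gamma)$, and let $\sigma\le 1/d$ be the smallest eigenvalue of the feature covariance. Their proof uses

$$\widetilde O\left(\frac{dH^6}{\sigma\varepsilon^2}+\frac{d^2H^2}{\sigma^6}\right)$$

samples. Other work identifies the leading error term when the sample size is large (Duan and Wang, 2020; Amortila et al., 2026) and characterizes convergence with infinite data (Perdomo et al., 2023). These results do not determine how much data stops the amplification.

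Consider fixed $H$ and $\varepsilon$, and coverage of the best possible order, $\sigma\asymp1/d$. One regression needs about $d$ samples. Estimating $L$ in operator norm, as perturbation analyses do, can need $d^2$. We show that FQI needs $d^{3/2}$.

**Our Contributions.**

- We prove a finite-sample bound for every realizable instance on which population FQI is stable (Theorem 4.1). It applies even when $L$ is far from its limit in operator norm.
- Under completeness, order $\sqrt d\,H^2/\sigma$ samples are sufficient for FQI to converge, and necessary in the worst case (Theorems 4.2 and 4.3).
- We determine the sample complexity of FQI up to absolute constants (Corollary 4.5). It can exceed the minimax sample complexity by a factor of order $\sqrt d/\log d$.
- The same rate holds, up to logarithms, for FQI with greedy backups on finite MDPs when $\varepsilon\le\sqrt H$ (Theorem 5.1).

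## 2 Related Work

**Theoretical Understanding.** Realizability and coverage alone do not permit sample-efficient evaluation (Wang et al., 2021a). Perdomo et al. (2023) characterize population stability by a spectral radius, and give finite-sample bounds by operator-norm perturbation. They leave the optimality of their rates open.

Under completeness, Duan and Wang (2020) obtain a nearly optimal leading term. Their burn-in and remainder involve additional distribution-shift coefficients. Amortila et al. (2026) obtain a dimension-free leading term for least-squares temporal difference learning (LSTD), the fixed point of FQI, after a dimension-dependent burn-in. Their bound with empirical coverage has no burn-in, but pays $\sqrt d$ in the leading term. Li and Jiang (2026) give dimension-free bounds for layered finite-horizon problems, where each transition enters only one regression.

For policy optimization, Hu et al. (2021) prove a uniform bound for linear FQI that scales as $d/(\sigma\sqrt N)$. Cui and Yang (2020) analyze value iteration in an estimated linear model. Their sample size is $d$ times a squared $\ell_1$ bound on the feature coefficients, and this product can be of order $d^2$.

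**Techniques.** Second-order bias is classical for instrumental variables (Nagar, 1959) and tabular value estimates (Mannor et al., 2004). Lin et al. (2024) study it for high-dimensional Z-estimators. Our hard instances use a dense unit vector to magnify coordinate errors by $\sqrt d$, as in Wang et al. (2021a). In our instances the population iteration is a contraction, so all amplification comes from sampling. Separating the noise at the true value function from a smaller remainder is a known device (see Xiong et al., 2023). Our minimax benchmark combines fresh batches (Kearns and Singh, 1999) with averaging (Polyak and Juditsky, 1992).

## 3 Background

**Discounted Markov Decision Process.** We consider an MDP with states $\mathcal S$, actions $\mathcal A$, rewards in $[0,1]$ and discount $\gamma\in(0,1)$. The target policy $\pi$ is deterministic. Its action-value function $Q^\pi$ takes values in $[0,H]$.

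**Offline Reinforcement Learning.** The data are $N$ independent tuples $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu$. For an arbitrary fixed distribution $\nu$ on $\mathcal S\times\mathcal A$, let

$$\operatorname{err}(\hat Q)=\|\hat Q-Q^\pi\|_{L_2(\nu)}.$$

When $\nu$ is the law of the initial pair $(s_0,\pi(s_0))$, this is the root of the mean squared error in Lemma 4.3 of Wang et al. (2021b). It bounds the error in the value of $\pi$.

**Linear Function Approximation.** The features $\phi(s,a)\in\mathbb R^d$ have Euclidean norm at most one. Put $\phi_i=\phi(s_i,a_i)$, $\phi_i'=\phi(s_i',\pi(s_i'))$, and

$$\Lambda=\mathbb E[\phi_1\phi_1^\top],\qquad B=\Lambda^{-1}\mathbb E[\phi_1\phi_1'^\top].$$

We assume throughout that $\Lambda$ is invertible.

**Assumption 1 (Realizability).** $Q^\pi=\phi^\top\theta^*$ for some $\theta^*\in\mathbb R^d$.

**Assumption 2 (Policy Completeness).** For every $\theta$, the function $(s,a)\mapsto\mathbb E[r+\gamma\phi(s',\pi(s'))^\top\theta\mid s,a]$ is linear in $\phi(s,a)$.

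Assumption 2 implies Assumption 1, because the Bellman operator is then a contraction on the span of the features. Let $\mathcal C(d,\sigma,\gamma)$ be the class of instances satisfying Assumption 2 and $\Lambda\succeq\sigma I$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. Also $\|x\|_W^2=x^\top Wx$. The letters $C,c$ denote positive absolute constants that may change between uses. The symbols $\lesssim$ and $\asymp$ hide only such constants.

## 4 A Sharp Analysis of Fitted Q-Iteration

We study the algorithm of Wang et al. (2021b), allowing also $\lambda=0$, with a pseudoinverse if needed.

> **Algorithm 1 (FQI).** Given $\lambda\ge0$ and $T\ge1$, set $\hat\Lambda=\frac1N\sum_i\phi_i\phi_i^\top+\lambda I$ and $\hat\theta_0=0$. For $t=1,\dots,T$, compute
> $$\hat\theta_t=\hat\Lambda^{-1}\frac1N\sum_{i}\phi_i\big(r_i+\gamma\phi_i'^\top\hat\theta_{t-1}\big).$$
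> Return $\hat Q_T=\phi^\top\hat\theta_T$.

Errors propagate through the powers of $\gamma L$, where $L=\hat\Lambda^{-1}\frac1N\sum_i\phi_i\phi_i'^\top$. For $\beta\in[1/2,1)$, define

$$\chi_k=\sup_{s,a}\|(B^k)^\top\phi(s,a)\|_{\Lambda^{-1}},\qquad \Gamma=\sum_{k\ge0}(\gamma/\beta)^k\chi_k .$$

The features are bounded and span $\mathbb R^d$. Hence $\Gamma$ is finite for some such $\beta$ exactly when $\rho(\gamma B)<1$, which is the stability condition of Perdomo et al. (2023). We begin with a general theorem and then specialize it.

**Theorem 4.1.** *Suppose Assumption 1 holds and $\lambda=0$. Let $\delta\in(0,1)$, $\ell=\log(5/\delta)$ and $N\ge C\Gamma^2\sqrt d\,\ell$. With probability at least $1-\delta$, the matrix $\hat\Lambda$ is invertible, $\rho(\gamma L)\le\beta$, and for all $T$,*

$$\operatorname{err}(\hat Q_T)\le CH\left(\Gamma\sqrt{\frac{\ell}{N}}+\frac{\Gamma^2\sqrt d\,\ell}{N}\right)+HN\beta^T,$$

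$$\|\hat Q_T-Q^\pi\|_\infty\le CH\Gamma\sqrt{\frac{d\ell}{N}}+HN\beta^T .$$

*Proof Sketch.* One pass through the data can multiply an error by $\Gamma\sqrt{d/N}$. This is possible only along a few directions, which are described by matrices of trace at most $d$. The resulting noise is spread over many directions, so the gain back into these few directions is only $\Gamma/\sqrt N$. We track two norms and show that a round trip has gain $\Gamma^2\sqrt d/N$. The full proof is in Appendix A.2.

**Policy Completeness.** Under completeness, $\Gamma$ is controlled by the horizon and the coverage alone.

**Theorem 4.2.** *Consider an instance in $\mathcal C(d,\sigma,\gamma)$. Let $\lambda=0$, $\ell=\log(5/\delta)$ and $N\ge C\sqrt d\,H^2\ell/\sigma$. With probability at least $1-\delta$, we have $\rho(\gamma L)\le1-1/(2H)$, and for all $T$,*

$$\operatorname{err}(\hat Q_T)\le C\left(H^2\sqrt{\frac{\ell}{\sigma N}}+\frac{\sqrt d\,H^3\ell}{\sigma N}\right)+HNe^{-T/(2H)},$$

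$$\|\hat Q_T-Q^\pi\|_\infty\le CH^2\sqrt{\frac{d\ell}{\sigma N}}+HNe^{-T/(2H)} .$$

*Proof.* Subtracting the case $\theta=0$ in Assumption 2 shows that $\mathbb E[\phi'\mid s,a]$ is linear in $\phi(s,a)$. By the definition of $B$, it equals $B^\top\phi(s,a)$. Thus $(B^k)^\top\phi(s,a)$ is the mean feature after $k$ steps and has norm at most one. So $\chi_k\le\sigma^{-1/2}$. Taking $\beta=1-1/(2H)$ gives $\Gamma\le2H/\sqrt\sigma$, and Theorem 4.1 applies. ∎

The second bound gives the conclusion of Lemma 4.2 of Wang et al. (2021b) from $O(dH^4\ell/(\sigma\varepsilon^2))$ samples, for any $\varepsilon\le H$. On a finite MDP, a union bound over point masses $\nu$ gives the first bound in supremum norm too, with $\ell=\log(5|\mathcal S||\mathcal A|/\delta)$.

### 4.1 Matching Lower Bounds

Both the sample size condition and the $1/N$ term in Theorem 4.2 are necessary.

**Theorem 4.3.** *Let $d$ exceed an absolute constant, $\gamma\ge1/2$ and $\sigma\le1/(4d)$. There are two instances in $\mathcal C(d,\sigma,\gamma)$, each with one action and at most $3d$ states, such that the following hold for every $N\ge C\log(d)/\sigma$.*

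*(a) On the first instance, if $N\le c\sqrt d\,H^2/\sigma$ and $0\le\lambda\le\sigma/(2H)$, then with probability at least $9/10$,*

$$\rho(\gamma L)>1+1/H\qquad\text{and}\qquad\lim_{T\to\infty}\frac{\operatorname{err}(\hat Q_T)}{(1+1/H)^{T}}=\infty .$$

*(b) On the second instance, for each $\lambda\ge0$ and $T\ge1$, with probability at least $1/5$,*

$$\operatorname{err}(\hat Q_T)\ge c\min\left\{H,\ \frac{\sqrt d\,H^3}{\sigma N}\right\}.$$

Let $N_{\rm FQI}(\varepsilon)$ be the least $N_0$ with the following property: for every $N\ge N_0$, some choice of $(\lambda,T)$ achieves $\operatorname{err}\le\varepsilon$ with probability at least $9/10$ on every instance in $\mathcal C(d,\sigma,\gamma)$. Define $N_{\rm opt}(\varepsilon)$ in the same way, allowing any estimator.

The next proposition is a benchmark, and its ingredients are standard. Its lower bound is a discounted, worst-case counterpart of that of Duan and Wang (2020).

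**Proposition 4.4.** *For $\gamma\ge1/2$, $\sigma\le1/(4d)$ and $\varepsilon\le H/12$,*

$$\frac{H^4}{\sigma\varepsilon^2}\lesssim N_{\rm opt}(\varepsilon)\lesssim\frac{H^4}{\sigma\varepsilon^2}+\frac{H^2\log(2d)}{\sigma\varepsilon}.$$

*The upper bound is attained by running FQI with a fresh batch in each round and averaging the iterates.*

**Corollary 4.5.** *For all $d\ge1$, $\gamma\ge1/2$, $\sigma\le1/(4d)$ and $\varepsilon\le cH$,*

$$N_{\rm FQI}(\varepsilon)\asymp\frac{H^4}{\sigma\varepsilon^2}+\frac{\sqrt d\,H^3}{\sigma\varepsilon}.$$

*Proof.* The upper bound is Theorem 4.2 with large $T$. Its condition on $N$ follows from the second term, since $\varepsilon\le H$. The first term is necessary by Proposition 4.4, and it dominates when $d$ is bounded.

For large $d$, let $c_1$ be the constant in Theorem 4.3(b), and take $N=\lfloor c_1\sqrt d\,H^3/(2\sigma\varepsilon)\rfloor$. When $\varepsilon/H$ is below a small constant, $N\ge C\log(d)/\sigma$. For every $(\lambda,T)$, the error is then at least $\min\{c_1H,2\varepsilon\}>\varepsilon$ with probability at least $1/5$. ∎

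## 5 An Extension to Policy Optimization

*Greedy FQI* replaces $\phi_i'^\top\hat\theta_{t-1}$ in Algorithm 1 by $\max_a\phi(s_i',a)^\top\hat\theta_{t-1}$. It estimates the optimal action-value function $Q^*$. The error recursion is now nonlinear, but the dependence on $d$ is unchanged.

**Assumption 3 (Completeness for Greedy Backups).** For every $\theta$, there is a vector $\mathcal T\theta$ such that, for all $(s,a)$,

$$\phi(s,a)^\top\mathcal T\theta=\mathbb E\big[r+\gamma\max_{a'}\phi(s',a')^\top\theta\mid s,a\big].$$

**Theorem 5.1.** *Suppose $\mathcal S$ and $\mathcal A$ are finite, Assumption 3 holds, and $\Lambda\succeq\sigma I$. Fix $T\ge1$ and put $\ell=\log(16|\mathcal S||\mathcal A|T/\delta)$. If $N\ge C\sqrt d\,H^{5/2}\ell^2/\sigma$, then with probability at least $1-\delta$, greedy FQI with $\lambda=0$ satisfies*

$$\|\hat Q_T-Q^*\|_\infty\le C\left(H^2\sqrt{\frac{\ell}{\sigma N}}+\frac{\sqrt d\,H^3\ell^2}{\sigma N}\right)+He^{-T/(2H)} .$$

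For $\varepsilon\le\sqrt H$, this gives the sample size of Corollary 4.5 up to logarithms. Our lower bounds use one action and $O(d)$ states, so they apply to greedy FQI as well.

## 6 Further Discussion

**Why does perturbation theory not give Theorem 4.2?** On the instance of Theorem 4.3(a), $\Lambda=\sigma I$ and $B=I$. With $\lambda=0$, equation (5) and the event $\mathcal G$ in Appendix A.3 give $\|L-B\|\gtrsim\sqrt{d/(\sigma N)}$. Thus $L$ is close to $B$ only when $N\gg d/\sigma$. For fixed $H$, FQI already converges while $\|L-B\|\gtrsim d^{1/4}$.

**Is this consistent with earlier optimality results?** Yes. When $\varepsilon\le H/\sqrt d$, the first term of Corollary 4.5 dominates and FQI is minimax optimal. The gap appears at coarser accuracies. On our hard instances, the covariance of the next features exceeds $\Lambda$ by a factor of order $d$ in one direction. The burn-in and remainder of Duan and Wang (2020) grow with a coefficient of this kind.

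## 7 Discussion and Implications

A complete representation with good coverage can still produce exponential error growth, at sample sizes where a single regression is accurate. Observed divergence therefore does not by itself show that a representation is incomplete. In this regime, splitting the same data into fresh batches removes the problem.

Some questions remain open. Theorem 4.1 is sharp in the worst case under completeness, but we do not claim that it is sharp on each instance, or under low distribution shift. Theorem 5.1 depends on $\log|\mathcal S|$, and its burn-in exceeds our lower bound by $\sqrt H$ and logarithms. The lower bounds cover ridge regularization and early stopping with parameters that do not depend on the data. They do not cover other modifications, such as clipping.

## A Omitted Proofs

### A.1 Standard Tools

**(F1) Talagrand's inequality** (Bousquet, 2002). Let $Z_i$ be i.i.d. centered random matrices with $\|Z_i\|\le U$ and $\sum_i\mathbb E(x^\top Z_iy)^2\le v$ for all unit vectors $x,y$. Then $S=\|\sum_iZ_i\|$ exceeds $\mathbb ES+\sqrt{2t(v+2U\mathbb ES)}+Ut/3$ with probability at most $e^{-t}$. Consequently, for $p\ge1$,

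$$\|S\|_{L_p}\lesssim\mathbb ES+\sqrt{pv}+pU.$$

**(F2) Matrix Chernoff** (Tropp, 2015). Suppose $\|\phi\|\le1$ and $\Lambda\succeq\sigma I$. The empirical covariance of $n$ samples is $\succeq\sigma I/2$ with probability at least $1-de^{-\sigma n/8}$.

**(F3) Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6). Let $X_\theta$ be a continuous process on a set $\Theta$ that contains $\theta^*$ and lies within distance $R$ of it. Suppose $X_{\theta^*}=0$ and the increments have sub-Gaussian norm at most $K$ times the distance. With probability at least $1-2e^{-u}$,

$$\sup_\Theta|X_\theta|\lesssim K\big(\mathcal D(\Theta)+R\sqrt u\big),\qquad\mathcal D(\Theta)=\int_0^R\sqrt{\log\mathcal N(\Theta,\alpha)}\,d\alpha .$$

Here $\mathcal N(\Theta,\alpha)$ is the covering number at radius $\alpha$.

**(F4) Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). Let $\|\cdot\|_*$ be a norm on $\mathbb R^d$, and let $w$ be the expected $\|\cdot\|_*$-norm of a standard Gaussian vector. A Euclidean ball of radius $R$ can be covered by at most $\exp(Cw^2R^2/\alpha^2)$ balls of $\|\cdot\|_*$-radius $\alpha$.

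### A.2 Proof of Theorem 4.1

The following lemma supplies the two estimates described in the proof sketch.

**Lemma A.1.** *Let $(\phi_i,\xi_i)$ be i.i.d. pairs of vectors with $\mathbb E\phi_i\phi_i^\top=I_d$, $\|\phi_i\|^2\le\kappa$ and $\|\xi_i\|\le1$. Let $p\ge1$ and $N\ge\kappa p$. Define*

$$M=\frac1{\sqrt N}\sum_{i=1}^N\big(\phi_i\xi_i^\top-\mathbb E\phi_i\xi_i^\top\big),\qquad G=\mathbb EM^\top M .$$

*Then $\operatorname{tr}G\le d$, and:*

1. *For every fixed $W\succeq0$, the variable $\|W^{1/2}M\|$ has $L_p$ norm at most $C\sqrt{p\operatorname{tr}W}$.*
2. *The variable $\|M(G+p\sqrt d\,I)^{-1/2}\|$ has $L_p$ norm at most $C$.*

*Proof.* Put $Z_i=\phi_i\xi_i^\top-\mathbb E\phi_i\xi_i^\top$. Then $\|Z_i\|\le2\sqrt\kappa$ and

$$\mathbb EZ_iZ_i^\top\preceq\mathbb E\|\xi_i\|^2\phi_i\phi_i^\top\preceq I.$$

Since $G=\mathbb EZ_1^\top Z_1$, we get $\operatorname{tr}G\le d$.

For part 1, $\mathbb E\|W^{1/2}M\|_F^2\le\operatorname{tr}W$. Apply (F1) with $v=\|W\|$ and $U=2\sqrt{\|W\|/p}$.

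For part 2, write

$$M^\top M-G=\frac1N\sum_i(Z_i^\top Z_i-G)+\frac1N\sum_{i<j}(Z_i^\top Z_j+Z_j^\top Z_i).$$

All the summands are mutually orthogonal for the inner product $\mathbb E\operatorname{tr}(X^\top Y)$. Moreover,

$$\mathbb E\|Z_1^\top Z_1\|_F^2\le4\kappa d,\qquad\mathbb E\|Z_1^\top Z_2\|_F^2=\operatorname{tr}\big((\mathbb EZ_1Z_1^\top)^2\big)\le d .$$

Hence $\mathbb E\|M^\top M-G\|_F^2\le4\kappa d/N+2d\le6d$. It follows that

$$\mathbb E\|M(G+p\sqrt d\,I)^{-1/2}\|^2\le1+\frac{\mathbb E\|M^\top M-G\|_F}{\sqrt d}\le4 .$$

Apply (F1) with $v=1/p$ and $U=2/p$. ∎

**Step 1: A recursion for the residuals.** When $\lambda=0$ and $\hat\Lambda$ is invertible, FQI is invariant under invertible linear changes of features. So are the $\chi_k$. We may therefore assume $\Lambda=I$ and $\|\phi\|\le\chi_0$. Put $e_t=\hat\theta_t-\theta^*$ and

$$\zeta_i=r_i+\gamma\phi_i'^\top\theta^*-\phi_i^\top\theta^*,\qquad g=\frac1N\sum_i\phi_i\zeta_i,\qquad F=\frac1N\sum_i\phi_i(\phi_i'-B^\top\phi_i)^\top .$$

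Then $|\zeta_i|\le H$, $\mathbb Eg=0$ and $\mathbb EF=0$.

Define $z_0=e_0$ and $z_t=e_t-\gamma Be_{t-1}$ for $t\ge1$. Then $e_T=\sum_{k=0}^T(\gamma B)^kz_{T-k}$, and the normal equations read $\hat\Lambda z_t=g+\gamma Fe_{t-1}$.

Let $M_k$ and $G_k$ be the matrices of Lemma A.1 for

$$\xi_{i,0}=-\frac{\phi_i}{\chi_0},\qquad\xi_{i,k}=\frac{(B^{k-1})^\top(\phi_i'-B^\top\phi_i)}{\chi_{k-1}+\chi_k}\quad(k\ge1),$$

with $0/0=0$. Set $\alpha_0=\chi_0/\sqrt N$ and $\alpha_k=(\gamma/\beta)^k(\chi_{k-1}+\chi_k)/\sqrt N$. Then

$$\alpha:=\sum_k\alpha_k\le3\Gamma/\sqrt N\le1.$$

We have $I-\hat\Lambda=\alpha_0M_0$ and $\gamma^kFB^{k-1}=\beta^k\alpha_kM_k$. Therefore

$$z_t=g+\sum_{k=0}^t\beta^k\alpha_kM_kz_{t-k}\qquad(t\ge1).\tag{1}$$

**Step 2: A good event.** Put $p=2\ell$ and

$$X_k=\|M_k(G_k+p\sqrt d\,I)^{-1/2}\|,\qquad W_k=(B^k)^\top\,\mathbb E_\nu[\phi\phi^\top]\,B^k.$$

Note that $\operatorname{tr}W_k\le\chi_k^2$. Lemma A.1 applies with $\kappa=\chi_0^2\le\Gamma^2$ to each $M_k$. It also applies to $\sqrt N g/H$, by taking $\xi_i=\zeta_i/H$. By the triangle and Cauchy–Schwarz inequalities, the following bounds hold in $L_\ell$ norm:

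$$\begin{aligned}
S_1&=\sum_k\alpha_kX_k&&\lesssim\alpha,\\
S_2&=\sum_{k,j}\alpha_k\alpha_jX_k\|G_k^{1/2}M_j\|&&\lesssim\alpha^2\sqrt{d\ell},\\
S_3&=\|g\|+\sum_k\alpha_kX_k\|g\|_{G_k}&&\lesssim H\sqrt{d\ell/N},\\
S_4&=\sum_k\gamma^k\|g\|_{W_k}&&\lesssim H\Gamma\sqrt{\ell/N},\\
S_5&=\sum_{k,j}\gamma^k\alpha_j\|W_k^{1/2}M_j\|&&\lesssim\Gamma\alpha\sqrt\ell .
\end{aligned}$$

No independence between the matrices is used. A variable exceeds $e$ times its $L_\ell$ norm with probability at most $e^{-\ell}$. So with probability at least $1-\delta$, all five bounds hold for the variables themselves. We work on this event. The assumption on $N$ then gives

$$p^{1/2}d^{1/4}S_1+S_2\le1/2.\tag{2}$$

**Step 3: Two norms.** Suppose vectors $x_0,\dots,x_T$ satisfy

$$x_t=f_t+\sum_{k=0}^t\omega_k\alpha_kM_kx_{t-k},$$

where $\omega_k\in[0,1]$ and each $f_t$ is either $0$ or a common vector $f$. We claim that

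$$\max_t\|x_t\|\le2\Big(\|f\|+\sum_k\alpha_kX_k\|f\|_{G_k}\Big)\le3\sqrt d\,\|f\|.\tag{3}$$

Let $u=\max_t\|x_t\|$ and $u_k=\max_t\|x_t\|_{G_k}$. By the definition of $X_k$, every $x$ satisfies $\|M_kx\|\le X_k(\|x\|_{G_k}+p^{1/2}d^{1/4}\|x\|)$. Taking each kind of norm in the recursion gives

$$u\le\|f\|+\sum_k\alpha_kX_k\big(u_k+p^{1/2}d^{1/4}u\big),\qquad u_k\le\|f\|_{G_k}+u\sum_j\alpha_j\|G_k^{1/2}M_j\| .$$

Substitute the second inequality into the first. By (2), the coefficient of $u$ on the right is at most $1/2$. This proves the first bound in (3). The second follows from $\|G_k\|\le d$ and $S_1\le1/2$.

If $\hat\Lambda x=0$, then $x=\alpha_0M_0x$, and (3) with $T=0$ and $f=0$ gives $x=0$. So $\hat\Lambda$ is invertible.

**Step 4: The error.** By linearity, $e_T$ is the sum of a transient part, obtained by replacing $g$ by $0$, and a noise part, obtained by replacing $e_0$ by $0$.

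The transient part is $(\gamma L)^Te_0$. By (1), its rescaled residuals $x_t=\beta^{-t}z_t$ satisfy the recursion of Step 3 with $\omega_k=1$, $f_0=\hat\Lambda e_0$, and $f_t=0$ for $t\ge1$. Thus

$$\sup_{s,a}|\phi(s,a)^\top(\gamma L)^Te_0|\le\sum_{k\le T}\gamma^k\chi_k\|z_{T-k}\|\le3\sqrt d\,\Gamma\beta^T\|\hat\Lambda e_0\| .$$

This holds for every initial vector $e_0$, so $\rho(\gamma L)\le\beta$. For $e_0=-\theta^*$, we have $\|\hat\Lambda e_0\|=\|\frac1N\sum_i\phi_iQ^\pi(s_i,a_i)\|\le\Gamma H$. The transient part therefore contributes at most $HN\beta^T$ in supremum norm.

For the noise part, use Step 3 with $\omega_k=\beta^k$, $f_0=0$, and $f_t=g$ for $t\ge1$. This gives $\|z_t\|\le2S_3$. So the noise part contributes at most $2\Gamma S_3$ in supremum norm, which proves the second bound of the theorem. Using (1) once more,

$$\|z_t\|_{W_k}\le\|g\|_{W_k}+2S_3\sum_j\alpha_j\|W_k^{1/2}M_j\| .$$

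Its contribution in $L_2(\nu)$ is thus at most $\sum_{k\le T}\gamma^k\|z_{T-k}\|_{W_k}\le S_4+2S_3S_5$. This proves the first bound. ∎

### A.3 Proof of Theorem 4.3

**The instances.** Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and let $m$ be the largest even integer less than $d$. Put $\tau_j=(-1)^j$ and $v=m^{-1/2}\sum_{j\le m}\tau_j\mathbf e_j$. Take $u=v$ in part (a) and $u=\mathbf e_d$ in part (b). We identify states with their features. The states are $0$, $v/2$, and

$$x_j=\tfrac12\mathbf e_j\quad(j\le d),\qquad x_j^\pm=x_j\pm\tfrac14(\mathbf e_j+\tau_ju)\quad(j\le m).\tag{4}$$

All have norm at most one. For $j\le m$, the state $x_j$ moves to $x_j^+$ or $x_j^-$ with equal probability, and pays an independent uniform reward in $[0,1]$. Every other state $x$ is absorbing and pays $\mathbf 1^\top x$. This lies in $[0,1]$ because $\mathbf 1^\top u\in\{0,1\}$.

At every state $x$, the mean reward is $\mathbf 1^\top x$ and the mean next feature is $x$. Hence Assumption 2 holds, with $B=I$ and $\theta^*=H\mathbf 1$. Let $\mu$ put mass $4\sigma$ on each $x_j$ and the rest on $0$. Then $\Lambda=\sigma I$.

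**The iterates.** Let $n=4\sigma N$. Let $n_j$ be the number of samples at $x_j$, let $\bar r_j$ be their mean reward, and put $w_j=n_j/(n_j+4N\lambda)$. For $j\le m$, let $D_j\in[-\frac12,\frac12]$ be half the mean of the signs in (4) observed at $x_j$. Set $\bar r_j=w_j=D_j=0$ if $n_j=0$.

With $y_t=\hat\theta_t/2$ and $q_j=\gamma w_j(1+D_j)$, Algorithm 1 reads

$$y_{t,j}=w_j\bar r_j+q_jy_{t-1,j}+\gamma w_jD_j\tau_j\,u^\top y_{t-1}\qquad(j\le m).\tag{5}$$

Let $\mathcal G$ be the event that

$$n/2\le n_j\le2n\ \text{ for all }j\le d,\qquad\text{and}\qquad\sum_{j\le m}(D_j)_+^2\ge\frac m{32n}.$$

The first condition fails with probability at most $2de^{-n/8}$. Given counts that satisfy it, the variables $(D_j)_+^2$ are independent. Their means are $1/(8n_j)\ge1/(16n)$, and their second moments are at most $3/(4n^2)$. By Chebyshev's inequality, the second condition fails with probability at most $768/m$. So $\Pr(\mathcal G)\ge0.99$.

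**Part (a).** Let $\nu$ be uniform on $x_1,\dots,x_m$, and work on $\mathcal G$. Then $1-w_j\le2\lambda/\sigma\le1/H$. For real $s>\max_jq_j$, define

$$h(s)=\frac\gamma{\sqrt m}\sum_{j\le m}\frac{w_jD_j}{s-q_j}.$$

This function is continuous and tends to zero as $s\to\infty$. Put $s_0=1+1/H$. We show that $h(s_*)=1$ for some $s_*>\max\{s_0,\max_jq_j\}$.

Suppose first that $\max_jq_j\ge s_0$. Every maximizing index has $D_j>0$, so $h(s)\to+\infty$ as $s\downarrow\max_jq_j$. Hence $s_*$ exists.

Suppose next that $\max_jq_j<s_0$. Put $b_j=s_0-\gamma w_j\in[2/H,3/H]$. Then

$$\frac{w_jD_j}{s_0-q_j}=\frac{w_jD_j}{b_j}+\frac{\gamma w_j^2D_j^2}{b_j(b_j-\gamma w_jD_j)}\ge\frac{w_jD_j}{b_j}+\frac{H^2}{72}(D_j)_+^2 .$$

With $K=H^2m/n$, $S=\sum_jw_jD_j/b_j$ and $c_0=1/2304$, this gives

$$h(s_0)\ge\gamma(S+c_0K)/\sqrt m.$$

Given counts in $[n/2,2n]$, the variable $S$ has mean zero and variance at most $K/8$. So $|S|\le c_0K/2$ except with probability $O(1/K)$. The bound on $N$ gives $K\ge\sqrt m/(8c)$. For small $c$, the exceptional probability is below $0.01$, and outside it $h(s_0)\ge c_0/(32c)>1$. Hence $s_*$ exists with overall probability at least $0.98$.

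Define $l_j=v_j/(s_*-q_j)$ for $j\le m$, and $l_j=0$ otherwise. Since $l_jq_j+v_j=s_*l_j$ and $h(s_*)=1$, equation (5) gives

$$l^\top y_t=s_*\,l^\top y_{t-1}+\sum_{j\le m}l_jw_j\bar r_j .$$

Thus $l$ is a left eigenvector of $\gamma L$ with eigenvalue $s_*>s_0$. Given all the transitions, $(\bar r_j)_{j\le m}$ has a density, so the last sum is almost surely nonzero. Therefore $|l^\top y_T|$ grows as a positive multiple of $s_*^T$. The claim follows because $\operatorname{err}(\hat Q_T)^2=\frac1m\sum_{j\le m}(y_{T,j}-H/2)^2$.

**Part (b).** Let $\nu$ be uniform on $x_d$ and $v/2$. Their true values are $H/2$ and $0$. Their estimates are $y_{T,d}$ and $v^\top y_T$, where

$$y_{t,d}=\frac{w_d}2\sum_{k<t}(\gamma w_d)^k.$$

Define

$$J_j(s)=\sum_{k<T}(\gamma w_j)^{k+1}(1+s)^k\,y_{T-1-k,d}.$$

This function is nondecreasing and convex on $[-1,\infty)$. Unrolling (5) gives $\sqrt m\,v^\top y_T=A_1+A_2+A_3$, where

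$$A_1=\sum_{j\le m}\tau_jw_j\bar r_j\sum_{k<T}q_j^k,\qquad A_2=\sum_{j\le m}D_jJ_j(0),\qquad A_3=\sum_{j\le m}D_j\big(J_j(D_j)-J_j(0)\big).$$

Monotonicity and convexity imply $A_3\ge\sum_j(D_j)_+^2J_j'(0)$.

Two symmetries handle $A_1$ and $A_2$. Flipping all the signs preserves the law of the data and negates $A_2$. So $\Pr(\mathcal G,\ A_2\ge0)\ge0.49$. Next, exchange the triples $(n_j,D_j,\bar r_j)$ within each pair of indices $\{2i-1,2i\}$, $i\le m/2$. This preserves the law, the event $\mathcal G$ and the value of $A_2$, and it negates $A_1$. Hence

$$\Pr(\mathcal G,\ A_1\ge0,\ A_2\ge0)\ge0.245.$$

Work on this event. If $y_{T,d}<0.45H$, then $\operatorname{err}(\hat Q_T)\gtrsim H$ and we are done. Otherwise,

$$\gamma^T\le0.1\qquad\text{and}\qquad\frac{w_d}{1-\gamma w_d}\ge0.9H.$$

Since $\gamma^H\ge1/4$, the first inequality gives $T\ge1.6H$. The second gives $1/w_d-1\le1/(9H)$. As $n_j\ge n_d/4$, we get $1/w_j-1\le4/(9H)$, and so $w_j\ge\gamma$ for all $j$.

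It follows that $y_{t,d}\ge\frac14\sum_{k<t}\gamma^{2k}\ge H/32$ whenever $t\ge H/2$. For $1\le k\le H/2$, we have $T-1-k\ge H/2$ and $(\gamma w_j)^{k+1}\ge\gamma^{2H}\ge1/16$. Therefore

$$J_j'(0)\ge\frac H{512}\sum_{1\le k\le H/2}k\gtrsim H^3.$$

We conclude that $v^\top y_T\ge A_3/\sqrt m\gtrsim H^3\sqrt m/n\asymp\sqrt d\,H^3/(\sigma N)$. ∎

### A.4 Proof of Proposition 4.4

**Lower bound.** Use the states $0$, $\mathbf e_1$ and $\mathbf e_j/2$ for $j\le d$, with $\mu$ as in Appendix A.3. The reward is the first coordinate of the state. A state $t\mathbf e_1$ moves to $\mathbf e_1$ with probability $bt$, and to $0$ otherwise. The remaining states are absorbing. Assumption 2 holds with $B=\operatorname{diag}(b,1,\dots,1)$. Let $\nu$ be the point mass at $\mathbf e_1$, whose value is $1/(1-\gamma b)$.

Compare $b=1$ with $b=1-\Delta$, where $\Delta=12\varepsilon/H^2\le1/H$. The values differ by at least $\Delta H^2/4=3\varepsilon$. The Kullback–Leibler divergence of the second data law from the first is at most $4\sigma N\Delta^2$. Success on both instances forces total variation distance at least $4/5$. Pinsker's inequality then gives $N\gtrsim H^4/(\sigma\varepsilon^2)$.

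**Upper bound.** Split the data into batches of size $n=\lceil8(H+\log(40d))/\sigma\rceil$, and suppose $N\ge n$. Keep the $K$ batches whose empirical covariance is $\succeq\sigma I/2$. By (F2) and Markov's inequality, $K\ge N/(4n)$ with probability at least $19/20$. Starting from zero, perform one unregularized FQI round on each kept batch. Output the average of the $K$ iterates.

Condition on all the pairs $(s_i,a_i)$. By completeness, the errors satisfy $e_t=\gamma Be_{t-1}+z_t$, where the $z_t$ are martingale differences. Put $m_t=\sup_{s,a}\mathbb E(\phi(s,a)^\top e_t)^2$.

The next states in batch $t$ are independent of $e_{t-1}$. So the conditional variance of each regression target has expectation at most $2H^2+2m_{t-1}$. For fixed $x$, this gives

$$\mathbb E(x^\top z_t)^2\le\frac{4\|x\|^2}{\sigma n}(H^2+m_{t-1}).$$

Since $B^\top\phi(s,a)$ is an average of features, Jensen's inequality yields

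$$m_t\le\gamma^2m_{t-1}+\frac{H^2+m_{t-1}}{2H}.$$

As $m_0\le H^2$, induction gives $m_t\le H^2$ for all $t$. Now write

$$\sum_{t=1}^Ke_t=\sum_{t=1}^K(\gamma B)^te_0+\sum_{t=1}^K\sum_{k=0}^{K-t}(\gamma B)^kz_t .$$

Take the inner product with $\phi(s,a)$. The first sum is at most $H^2$ in absolute value. The $K$ terms of the second are centered and orthogonal, and each has variance at most $8H^4/(\sigma n)$. Hence

$$\mathbb E\operatorname{err}^2\le\frac{H^4}{K^2}+\frac{8H^4}{\sigma nK}\le\frac{16H^4n^2}{N^2}+\frac{32H^4}{\sigma N}.$$

Since $\varepsilon\le H$, the stated sample size makes this at most $\varepsilon^2/20$. Markov's inequality finishes the proof. ∎

### A.5 Proof of Theorem 5.1

We show that the iterates stay in a set of much smaller metric entropy than a $d$-dimensional ball.

**Setup.** By (F2), $\hat\Lambda\succeq\sigma I/2$ with probability at least $1-\delta/2$. Condition on pairs $(s_i,a_i)$ with this property, and change coordinates so that $\hat\Lambda=I$. Then $\|\phi\|^2\le\kappa:=2/\sigma$.

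Let $\|\theta\|_\phi=\max_{s,a}|\phi(s,a)^\top\theta|$. In this norm $\mathcal T$ is a $\gamma$-contraction. Its fixed point $\theta^*$ represents $Q^*$, so $\|\theta^*\|_\phi\le H$. Define

$$\Xi(\theta)=\frac1N\sum_i\phi_i\Big(r_i+\gamma\max_a\phi(s_i',a)^\top\theta-\phi_i^\top\mathcal T\theta\Big),\qquad g=\Xi(\theta^*),\qquad\Delta(\theta)=\Xi(\theta)-g .$$

Then $\hat\theta_{t+1}=\mathcal T\hat\theta_t+g+\Delta(\hat\theta_t)$.

Fix $x$. Since $\sum_i(x^\top\phi_i)^2=N\|x\|^2$, Hoeffding's inequality shows that $x^\top g$ has sub-Gaussian norm $O(H\|x\|/\sqrt N)$. Likewise, $x^\top(\Delta(\theta)-\Delta(\theta'))$ has sub-Gaussian norm $O(\|x\|\,\|\theta-\theta'\|_\phi/\sqrt N)$.

Put $\beta=1-1/(2H)$. For a constant $C_1$ chosen at the end, define

$$R_0=H,\qquad R_{t+1}=\beta R_t+b,\qquad b=C_1\left(H\sqrt{\frac{\kappa\ell}N}+\frac{H^2\kappa\sqrt d\,\ell^2}N\right).$$

The entropy bounds below use only $R_t\le R_{t+1}/\beta$, so their constants do not depend on $C_1$.

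**Euclidean bounds.** A $\|\cdot\|_\phi$-ball of radius $R$ has covering number at most $(3R/\alpha)^d$ for $\alpha\le R$. Its Dudley integral is therefore $O(R\sqrt d)$. Apply (F3) and the tail bound for $g$ to each $x$ in a $\frac12$-net of the unit sphere with at most $5^d$ points. Also apply the tail bound for $g$ to each $x=\phi(s,a)$. With $\eta=C\sqrt{d\ell/N}$, we obtain, for all $t<T$,

$$\|g\|\le H\eta,\qquad\|g\|_\phi\lesssim H\sqrt{\kappa\ell/N},\qquad\sup_{\|\theta-\theta^*\|_\phi\le R_t}\|\Delta(\theta)\|\le\eta R_t.\tag{6}$$

The failure probability is at most $6|\mathcal S||\mathcal A|Te^{-\ell}$.

**The reachable set.** Consider all sequences

$$\theta_0=0,\qquad\theta_{k+1}=\mathcal T\theta_k+h+h_k,\qquad\|h\|\le H\eta,\quad\|h_k\|\le\eta R_k .$$

Let $\Theta_t$ consist of $\theta^*$ and all endpoints $\theta_t$ with $\|\theta_t-\theta^*\|_\phi\le R_t$. This set does not depend on the sampled rewards or next states. By contraction, any two such sequences satisfy

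$$\|\theta_t-\theta_t'\|_\phi\le H\|h-h'\|_\phi+\sum_{i<t}\gamma^i\|h_{t-1-i}-h'_{t-1-i}\|_\phi .$$

Let $q=\sqrt{\gamma/\beta}$, so that $1-q\ge1/(4H)$. The vector $\gamma^ih_{t-1-i}$ lies in a Euclidean ball of radius $2q^{2i}\eta R_t$. Cover this ball in $\|\cdot\|_\phi$ at radius $\alpha(1-q)q^i/2$, and cover the ball for $h$ at radius $\alpha/(2H)$. Together these yield an $\alpha$-cover of the endpoints.

A standard Gaussian vector has expected $\|\cdot\|_\phi$-norm at most $\sqrt{2\kappa\ell}$. By (F4), the logarithm of the size of this cover is at most

$$\frac{C\kappa\ell\eta^2}{\alpha^2}\left(H^4+\frac{R_t^2}{(1-q)^2}\sum_{i\ge0}q^{2i}\right)\le\frac{J_t^2}{\alpha^2},\qquad J_t=C\eta\sqrt{\kappa\ell}\,\big(H^2+H^{3/2}R_t\big).$$

Adding $\theta^*$ adds at most $\log2$. Use this bound for $\alpha\ge R_t/d$, and the volumetric bound for smaller $\alpha$. Then

$$\mathcal D(\Theta_t)\lesssim R_t+J_t\log d.$$

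Since $\Lambda$ is invertible, $d\le|\mathcal S||\mathcal A|$, and so $\log d\le\ell$. Apply (F3) with $u=\ell$ to each $x=\phi(s,a)$ and each $t<T$. Except with probability $2|\mathcal S||\mathcal A|Te^{-\ell}$,

$$\sup_{\theta\in\Theta_t}\|\Delta(\theta)\|_\phi\le C\sqrt{\frac\kappa N}\big(J_t\ell+R_t\sqrt\ell\big)\le\frac{R_t}{2H}+\frac{CH^2\kappa\sqrt d\,\ell^2}N.\tag{7}$$

The last step uses $N\ge C\sqrt d\,H^{5/2}\ell^2/\sigma$. Thus (6) and (7) hold together with conditional probability at least $1-\delta/2$.

**Induction.** We claim that $\|\hat\theta_t-\theta^*\|_\phi\le R_t$ for all $t\le T$. This holds at $t=0$. If it holds up to time $t<T$, then (6) shows that $\hat\theta_t\in\Theta_t$, with $h=g$ and $h_k=\Delta(\hat\theta_k)$. For large enough $C_1$, (6) and (7) give

$$\|\hat\theta_{t+1}-\theta^*\|_\phi\le\gamma R_t+\|g\|_\phi+\|\Delta(\hat\theta_t)\|_\phi\le\beta R_t+b=R_{t+1}.$$

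Finally, $R_T\le H\beta^T+2Hb$, which is the stated bound. ∎
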